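\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Debiasing posterior means\\[0.2cm] with one derivative in the noise amplitude}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a nonlinear model, marginal posterior means miss the truth by $\Ord(n^{-1})$ on average, where $n$ is the data volume. Reeves, Zhang and Zheng found that, for Gaussian likelihoods, a non-flat volume measure can lower this bias to $\Ord(n^{-2})$ while the variance stays within $\Ord(n^{-2})$ of the Cram\'er--Rao value. We give a short, self-contained proof, remainders included. In rescaled variables the bias is a smooth odd function of the noise amplitude, so only its slope at zero is needed, and one Gaussian integration by parts gives that slope. The proof uses neither an expansion around the mode nor the bias of the mode. It also corrects the explicit measure: with $\Hs$ the Hessian and $\F$ the Fisher matrix, the proposed weight $|\det\Hs|^{1/2}$ leaves a bias of order $n^{-1}$ in general, whereas $|\det(2\Hs-\F)|^{1/2}$ removes it.
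\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A measurement is usually reported as the mean of a marginal posterior. If the model is linear, the noise Gaussian and the prior flat, this number is right on average. Nonlinear couplings between the parameters spoil this property, and the resulting shifts, called \emph{volume projection effects}, are a practical concern in galaxy clustering. Reeves, Zhang and Zheng~\cite{RZZ} proposed to remove them by changing the measure against which the posterior is integrated. Their main result is that some measure, which may depend on the data, makes all the marginal means unbiased and of minimal variance up to $\Ord(n^{-2})$.

The problem has a long history in statistics. Hartigan~\cite{Hartigan} found the differential equation that a prior must obey for the leading bias to vanish; see refs.~\cite{MY,SMK} for recent treatments. With several parameters this equation may have no solution. Data-dependent weights get around such obstructions, and were used by Arellano and Bonhomme~\cite{AB} for panel data; Iba~\cite{Iba} tunes a data-dependent weight numerically. Most recently, Yano~\cite{Yano} obtained a bias $o(n^{-1})$, with no integrability condition, from the invariant measure of a reflected diffusion. These works allow likelihoods more general than the Gaussian one of ref.~\cite{RZZ}, to which we keep.

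The usual derivation takes a detour through the mode. One expands the mean around the mode by Laplace's method, expands the mode around the truth by solving the score equation to second order, and then combines the two and averages over the data. Refs.~\cite{RZZ,MY,SMK} all proceed in this way. The shortest version we know, that of ref.~\cite{MY}, imports the two expansions from refs.~\cite{KTK,CS} and ends with a remainder $o(n^{-1})$. The rate $\Ord(n^{-2})$ in ref.~\cite{RZZ} is obtained by formal power counting.

Our contribution is a proof without this detour. We treat $\epsilon=n^{-1/2}$ as a real variable of either sign. A reflection symmetry reduces the theorem to one first derivative at $\epsilon=0$, and this derivative involves only second moments of a Gaussian. A single moment inequality controls the remainders. No asymptotic result is imported, and the dependence of the measure on the data requires no extra calculation.

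The tools are standard. Rescaling around the truth is the method of Ibragimov and Has'minskii~\cite{IH}, and Gusev~\cite{Gusev} and Burnashev~\cite{Burnashev} developed higher-order expansions of estimators in this setting. Reversing the sign of the noise amplitude is familiar from small-noise expansions such as ref.~\cite{Watanabe}, and ref.~\cite{RZZ} also discards terms odd in the noise. Derivatives of posterior means are written as covariances in, \textit{e.g.}, ref.~\cite{Iba}, and the integration by parts is Stein's~\cite{Stein}. The bias coefficient itself is the known one~\cite{Hartigan,MY,RZZ}.

We prove the main result of ref.~\cite{RZZ} with both of its $\Ord(n^{-2})$ rates. Two accompanying statements in sec.~3.4 of that paper are, however, false as written. The Hessian measure proposed there does not cancel the whole bias, because of a factor of two, and no debiasing prescription can be invariant under all reparametrisations. We give a counterexample to each, together with the corrected measure.

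Sec.~\ref{sec:setup} fixes the assumptions and introduces the rescaling. The theorem is stated and proved in sec.~\ref{sec:main}, where we also return to the Hessian measure, and sec.~\ref{sec:conclusions} concludes. App.~\ref{app:validity} contains the one analytic lemma of the proof. App.~\ref{app:tails} checks the assumptions in the usual settings.

\paragraph{Notations and conventions}
Repeated Greek indices are summed, and indices on the model denote derivatives: $m_\mu=\partial_\mu m$ and $m_{\mu\nu}=\partial_\mu\partial_\nu m$. Smooth means $C^\infty$. The letter $K$ stands for positive constants independent of $n$ and of the data.

\section{Inference at small noise}\label{sec:setup}

We first specify the inference problem. A toy model in sec.~\ref{sec:toy} then shows what answer to expect, and sec.~\ref{sec:parity} reduces the general case to a first derivative.

\paragraph{Setup}
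The prior is flat on a Borel set $\Theta\subseteq\R^N$, possibly all of $\R^N$. The model $m$ is a smooth map from a neighbourhood of $\Theta$ to $\R^d$. The data $y$ are Gaussian with mean $m_\dagger=m(\theta_\dagger)$ and known covariance $C/n$, and $\av{\cdot}$ is the average over the data. After a linear change of data coordinates we may take $C$ to be the identity. The posterior and the Fisher matrix per unit data volume are then
\begin{equation}
\mathcal P(\theta|y)\propto e^{-n|y-m(\theta)|^2/2}\ ,\qquad \F_{\mu\nu}=m_\mu\cdot m_\nu\ .
\end{equation}

\paragraph{Weighted means}
A volume measure is $w(\theta,y)\,d^N\theta$, where the weight $w\ge0$ is measurable and does not depend on $n$. It defines
\begin{equation}
\E_w[f]=\frac{\int_\Theta f(\theta)\,w(\theta,y)\,\mathcal P(\theta|y)\,d^N\theta}{\int_\Theta w(\theta,y)\,\mathcal P(\theta|y)\,d^N\theta}\ ,\qquad \bar\theta=\E_w[\theta]\ .
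\end{equation}
The components of $\bar\theta$ are the marginal posterior means. The flat measure is $w=1$.

\paragraph{Assumptions}
We suppose the following.
\begin{enumerate}
\item[(\textit{i})] The truth $\theta_\dagger$ is interior to $\Theta$, and $\F(\theta_\dagger)$ is invertible.
\item[(\textit{ii})] For $w=1$, the expectation $\E_w$ is defined for large $n$, and for every $r>0$
\begin{equation}\label{eq:tail}
\av{\E_w\big[\,|\theta-\theta_\dagger|^2\,\one_{|\theta-\theta_\dagger|>r}\big]}=\Ord(n^{-2})\ .
\end{equation}
\end{enumerate}
These are the non-degeneracy and distant-region conditions of ref.~\cite[app.~A]{RZZ}, in the form appropriate to a statement about sample averages. App.~\ref{app:tails} shows that (\textit{ii}) already follows from exponential decay of the distant regions for the single data vector $y=m_\dagger$. In particular it is automatic for a \emph{large flat prior}, by which we mean that $\Theta$ is compact and $m(\theta)\ne m_\dagger$ for all $\theta\ne\theta_\dagger$ in $\Theta$.

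We call a weight \emph{admissible} if it is smooth and positive near $(\theta_\dagger,m_\dagger)$ and the condition in (\textit{ii}) holds for it too. Its \emph{slope} is the derivative at fixed data,
\begin{equation}
a_\mu=\frac{\partial\log w}{\partial\theta_\mu}(\theta_\dagger,m_\dagger)\ .
\end{equation}

\subsection{Twice the variance: a toy model}\label{sec:toy}

Take $N=d=1$, $m(\theta)=e^\theta$, $\Theta=[-1,1]$ and $\theta_\dagger=0$. The following informal computation is only a guide, and is not used in the proof. The likelihood is Gaussian in $\phi=e^\theta$. Since $w\,d\theta=(w/\phi)\,d\phi$, the measure has slope $a-1$ in this variable, and shifts the mean of $\phi$ by about $(a-1)/n$. A posterior draw of $\phi$ scatters around the truth with variance about $2/n$, half from the noise and half from the width of the posterior. Expanding $\theta=(\phi-1)-\frac12(\phi-1)^2+\dots$ gives
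\begin{equation}\label{eq:toy}
\av{\bar\theta}\simeq\frac{a-1}{n}-\frac12\cdot\frac2n=\frac{a-2}{n}\ .
\end{equation}
So the measure matters only through its slope, and the noise and the posterior can be averaged together. Both features persist in general.

\subsection{Rescaling and parity}\label{sec:parity}

Translate coordinates so that $\theta_\dagger=0$ and $m_\dagger=0$. Put $\epsilon=n^{-1/2}$, $y=\epsilon z$ and $\theta=\epsilon u$. Then $z$ is a standard Gaussian vector, and the weighted posterior density of $u$ is proportional to $e^{S_\epsilon}$, where
\begin{equation}\label{eq:S}
S_\epsilon(u,z)=\log w(\epsilon u,\epsilon z)-\tfrac12|z-M_\epsilon(u)|^2\ ,\qquad
M_\epsilon(u)=\frac{m(\epsilon u)}{\epsilon}=\int_0^1 m_\mu(t\epsilon u)\,u_\mu\,dt\ .
\end{equation}
Write $\E^\epsilon$ and $\Cov^\epsilon$ for expectation and covariance under this density, at fixed $z$, and set
\begin{equation}
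U(\epsilon,z)=\E^\epsilon[u]\ ,\qquad B(\epsilon)=\av{U}\ ,\qquad V(\epsilon)=\av{UU^T}\ .
\end{equation}
The quantities we want are $\av{\bar\theta}=\epsilon B(\epsilon)$ and $\av{\bar\theta\bar\theta^T}=\epsilon^2V(\epsilon)$. Eq.~\eqref{eq:S} also makes sense for $\epsilon\le0$, and app.~\ref{app:validity} proves the following.

\paragraph{Lemma}
\emph{Assume (\textit{i}) and let $w$ be admissible. One can modify $\Theta$, $m$ and $w$ away from the origin, changing $\av{\bar\theta}$ and $\av{\bar\theta\bar\theta^T}$ by $\Ord(\epsilon^4)$, so that $B$ and $V$ are smooth functions of $\epsilon\in\R$ and may be differentiated under the integrals over $u$ and $z$.}

\paragraph{Parity}
Make this modification. By eq.~\eqref{eq:S}, $S_{-\epsilon}(-u,-z)=S_\epsilon(u,z)$, so $U(-\epsilon,-z)=-U(\epsilon,z)$. Since $z$ and $-z$ have the same law, $B$ is odd and $V$ is even. Taylor's theorem gives
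\begin{equation}\label{eq:parity}
\av{\bar\theta}=\epsilon^2B'(0)+\Ord(\epsilon^4)\ ,\qquad \av{\bar\theta\bar\theta^T}=\epsilon^2V(0)+\Ord(\epsilon^4)\ .
\end{equation}
It remains to find $B'(0)$ and $V(0)$.\footnote{Ref.~\cite{RZZ} avoids expanding around the truth because, for a given data set, the log-posterior need not be concave there. This causes no trouble when the data are rescaled along with the parameters: the Hessian of $-S_0$ is $\F(\theta_\dagger)$ for every $z$.}

\section{Unbiased estimation}\label{sec:main}

The slope needed to cancel the bias will turn out to be the value at $\theta_\dagger$ of
\begin{equation}\label{eq:beta}
\beta_\mu=\F^{-1}_{\nu\rho}\,\partial_\rho\F_{\mu\nu}=\F^{-1}_{\nu\rho}\,\big(m_\nu\cdot m_{\mu\rho}+m_\mu\cdot m_{\nu\rho}\big)\ .
\end{equation}
From here on, $\F$, $\beta$ and the derivatives of $m$ are evaluated at $\theta_\dagger$ unless an argument is shown.

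\paragraph{Theorem}
\emph{Assume (\textit{i}) and (\textit{ii}). For every admissible weight,}
\begin{align}
\av{(\bar\theta-\theta_\dagger)_\alpha}&=n^{-1}\F^{-1}_{\alpha\mu}\,(a_\mu-\beta_\mu)+\Ord(n^{-2})\ ,\label{eq:bias}\\
\av{(\bar\theta-\theta_\dagger)(\bar\theta-\theta_\dagger)^T}&=n^{-1}\F^{-1}+\Ord(n^{-2})\ .\label{eq:var}
\end{align}
\emph{Moreover, there is an admissible weight, defined without reference to $\theta_\dagger$, with $a=\beta$. Under this measure all marginal posterior means are unbiased up to $\Ord(n^{-2})$, and their covariance is the Cram\'er--Rao value $(n\F)^{-1}$ up to $\Ord(n^{-2})$.}

\medskip
We prove the two formulae in sec.~\ref{sec:mean} and exhibit the weight in sec.~\ref{sec:measure}.

\subsection{The mean}\label{sec:mean}

At $\epsilon=0$ we have $M_0(u)=m_\mu u_\mu$. Given $z$, the vector $u$ is therefore Gaussian, with mean $\E^0[u_\rho]=\F^{-1}_{\rho\nu}\,m_\nu\cdot z$ and covariance $\F^{-1}$. Averaging over $z$,
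\begin{equation}\label{eq:moments}
V(0)=\F^{-1}\ ,\qquad \av{\E^0[u_\nu u_\rho]}=2\F^{-1}_{\nu\rho}\ ,\qquad \av{z\,\E^0[u_\rho]}=m_\nu\F^{-1}_{\nu\rho}\ .
\end{equation}
The first identity and eq.~\eqref{eq:parity} prove eq.~\eqref{eq:var}.

For the bias, the quotient rule gives, for a function $f$ of $(\epsilon,u,z)$,
\begin{equation}\label{eq:response}
\partial_\epsilon\E^\epsilon[f]=\E^\epsilon[\partial_\epsilon f]+\Cov^\epsilon(f,\partial_\epsilon S_\epsilon)\ .
\end{equation}
Hence $B'_\alpha(0)=\langle\Cov^0(u_\alpha,\dot S)\rangle$, where $\dot S=\partial_\epsilon S_\epsilon|_{\epsilon=0}$. Since $\partial_\epsilon M_\epsilon|_{\epsilon=0}=\frac12m_{\nu\rho}u_\nu u_\rho$,
\begin{equation}
\dot S=a_\mu u_\mu+\tfrac12\,(z-m_\sigma u_\sigma)\cdot m_{\nu\rho}\,u_\nu u_\rho+z\cdot\nabla_y\log w(0,0)\ .
\end{equation}
The last term is the only trace of the dependence of $w$ on the data. It does not involve $u$, so it drops out of the covariance. Gaussian integration by parts, $\Cov^0(u_\alpha,f)=\F^{-1}_{\alpha\mu}\E^0[\partial f/\partial u_\mu]$, followed by eq.~\eqref{eq:moments}, now yields
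\begin{align}
B'_\alpha(0)&=\F^{-1}_{\alpha\mu}\av{\E^0\Big[a_\mu-\tfrac12\,m_\mu\cdot m_{\nu\rho}\,u_\nu u_\rho+(z-m_\nu u_\nu)\cdot m_{\mu\rho}\,u_\rho\Big]}\nonumber\\
&=\F^{-1}_{\alpha\mu}\Big(a_\mu-\F^{-1}_{\nu\rho}\,m_\mu\cdot m_{\nu\rho}+(1-2)\,\F^{-1}_{\nu\rho}\,m_\nu\cdot m_{\mu\rho}\Big)
=\F^{-1}_{\alpha\mu}(a_\mu-\beta_\mu)\ .\label{eq:slope}
\end{align}
With eq.~\eqref{eq:parity}, this proves eq.~\eqref{eq:bias}. For $a=0$ we recover the flat-measure bias, eq.~(3.3) of ref.~\cite{RZZ}. In the toy model $\F(\theta)=e^{2\theta}$ and $\beta=2$, which confirms eq.~\eqref{eq:toy}.

\subsection{A debiasing measure}\label{sec:measure}

Set $w=1$ where $\F(\theta)$ is singular, and elsewhere
\begin{equation}\label{eq:w}
w(\theta,y)=\exp\tanh\Big[\beta_\nu(\theta)\,\F^{-1}_{\nu\rho}(\theta)\;m_\rho(\theta)\cdot\big(m(\theta)-y\big)\Big]\ .
\end{equation}
This weight is smooth near $(\theta_\dagger,m_\dagger)$. The $\tanh$ keeps it between $1/e$ and $e$, so $\E_w[f]\le e^2\,\E_1[f]$ for $f\ge0$, and it is admissible by (\textit{ii}). At $(\theta_\dagger,m_\dagger)$ the factor $m-y$ vanishes, so only its derivative contributes to the slope:
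\begin{equation}
a_\mu=\beta_\nu\,\F^{-1}_{\nu\rho}\,m_\rho\cdot m_\mu=\beta_\mu\ .
\end{equation}
The bias is thus $\Ord(n^{-2})$, and subtracting its square from eq.~\eqref{eq:var} gives the stated covariance. The theorem is proved.\hfill$\square$

\subsection{The Hessian measure, revisited}\label{sec:hessian}

Eq.~\eqref{eq:bias} lets us test any proposed measure by computing its slope. Throughout this subsection the prior is a large flat prior. Let
\begin{equation}
\Hs_{\nu\rho}(\theta,y)=-n^{-1}\partial_\nu\partial_\rho\log\mathcal P(\theta|y)=\F_{\nu\rho}(\theta)+m_{\nu\rho}(\theta)\cdot\big(m(\theta)-y\big)\ ,
\end{equation}
and for real $s$ consider
\begin{equation}\label{eq:ws}
w_s=|\det\G|^{1/2}\ ,\qquad \G(\theta,y)=s\,\Hs(\theta,y)+(1-s)\,\F(\theta)\ .
\end{equation}
One may also replace $y$ in the weight by the best fit $m_*=m(\theta_*)$, where $\theta_*$ is the mode. The slope is unchanged, because $m_*=m_\dagger$ when $y=m_\dagger$. Both versions are admissible by app.~\ref{app:tails}. The case $s=0$ is the Jeffreys measure, and $s=1$ with the best fit is the measure $\mathcal M_\Hs$ of ref.~\cite{RZZ}.

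\paragraph{Residual bias}
At $(\theta_\dagger,m_\dagger)$ we have $\G=\F$ and $\partial_\mu\G_{\nu\rho}=m_{\mu\nu}\cdot m_\rho+m_\nu\cdot m_{\mu\rho}+s\,m_\mu\cdot m_{\nu\rho}$. Therefore
\begin{equation}\label{eq:as}
a_\mu=\tfrac12\,\F^{-1}_{\nu\rho}\,\partial_\mu\G_{\nu\rho}=\F^{-1}_{\nu\rho}\Big(m_\nu\cdot m_{\mu\rho}+\frac s2\,m_\mu\cdot m_{\nu\rho}\Big)\ ,
\end{equation}
and eq.~\eqref{eq:bias} becomes
\begin{equation}\label{eq:biass}
\av{(\bar\theta-\theta_\dagger)_\alpha}=\frac{s-2}{2n}\,\F^{-1}_{\alpha\mu}\F^{-1}_{\nu\rho}\,m_\mu\cdot m_{\nu\rho}+\Ord(n^{-2})\ .
\end{equation}
The volume form that debiases the mean is thus the one with $s=2$,
\begin{equation}\label{eq:corrected}
\mathcal M=\sqrt{|\det(2\Hs-\F)|}\;d^N\theta\ .
\end{equation}
Eq.~(3.22) of ref.~\cite{RZZ} assigns the slope $\beta$ to $\mathcal M_\Hs$, which doubles the last term of eq.~\eqref{eq:as}. The toy model is a counterexample. There $\Hs(\theta,m_\dagger)=2e^{2\theta}-e^\theta$, so $a=3/2$, and the bias under $\mathcal M_\Hs$ is $-1/(2n)+\Ord(n^{-2})$.

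For $s=1$, the leading term of eq.~\eqref{eq:biass} is the classical bias of the mode~\cite{Box}, also found in eq.~(3.8) of ref.~\cite{RZZ}. So $\mathcal M_\Hs$ matches the mean to the mode on average, as the abstract of ref.~\cite{RZZ} says, and plays the role of a moment matching prior~\cite{GL}. The mean then inherits the bias of the mode.

\paragraph{Changes of parametrisation}
Under affine changes of parameters $\F$ and $\Hs$ transform as tensors, so the measure~\eqref{eq:corrected} is invariant. No prescription of admissible weights can be both debiasing and invariant under all smooth changes. Indeed, the toy model is linear in $\phi=e^\theta$, so an unbiased mean of $\phi$ requires slope $0$ in that variable. As $d\phi=e^\theta d\theta$, the same measure has slope $1$ in $\theta$, whereas an unbiased mean of $\theta$ requires slope $2$. This dependence on the quantity being estimated is well known for priors~\cite{Hartigan,SMK}.

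\section{Conclusions and discussion}\label{sec:conclusions}

The debiasing theorem of ref.~\cite{RZZ} follows from a symmetry, eq.~\eqref{eq:parity}, and a first derivative, eq.~\eqref{eq:slope}. We close with three remarks.
\begin{itemize}
\item An admissible measure removes the leading bias if and only if its slope is $\beta$. A smooth positive prior $\pi$ independent of $n$ is covered by applying eq.~\eqref{eq:bias} to the product $\pi w$, when that product is admissible.
\item The mode is not needed in the prescription either. The measures~\eqref{eq:w} and~\eqref{eq:corrected} can be evaluated directly on the observed data, with no preliminary optimisation.
\item The result is asymptotic in $n$ for a fixed model. We have not tracked how the remainder grows with $N$, nor repeated the mock analyses of ref.~\cite{RZZ}. Comparing $s=1$ with $s=2$ on noisy mocks would show how much the correction matters in practice.
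\end{itemize}

\appendix

\section{Validity of the small-noise expansion}\label{app:validity}

Here we prove the lemma of sec.~\ref{sec:parity}, keeping $\theta_\dagger=0$ and $m_\dagger=0$. Let $J$ be the Jacobian of $m$ at $0$, which is injective by (\textit{i}). Call the problem \emph{tame} if $\Theta=\R^N$, the functions $m(\theta)-J\theta$ and $\log w(\theta,y)$ are smooth with compact support, and $|m(\theta)|\ge c|\theta|$ for some $c>0$. We first treat tame problems and then reduce to them.

\paragraph{Moment bound}
In a tame problem $w$ is bounded. Since $|z-M|^2\ge\frac12|M|^2-|z|^2$, we get $e^{S_\epsilon}\le K e^{|z|^2/2-|M_\epsilon|^2/4}$. On the ball $|u|\le1$ both $1/w$ and $M_\epsilon$ are bounded, and $\frac12|z-M|^2\le|z|^2+|M|^2$, so $\int e^{S_\epsilon}d^Nu\ge e^{-|z|^2}/K$. The density of $u$ is thus at most $Ke^{3|z|^2/2-|M_\epsilon|^2/4}$. By Jensen's inequality, every $g\ge0$ obeys
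\begin{equation}\label{eq:bound}
\E^\epsilon[g]\le\E^\epsilon[g^6]^{1/6}\le K\,e^{|z|^2/4}\left(\int g^6\,e^{-|M_\epsilon(u)|^2/4}\,d^Nu\right)^{1/6}\ .
\end{equation}
The sixth power is chosen so that the prefactor, times any polynomial in $z$, has a finite Gaussian average. Let $h=1+|u|+|z|$. As $|M_\epsilon(u)|\ge c|u|$, eq.~\eqref{eq:bound} gives
\begin{equation}\label{eq:dominate}
\Big\langle\sup_\epsilon\E^\epsilon[h^p]\Big\rangle<\infty\qquad\text{for every }p\ge1\ .
\end{equation}
In particular a tame problem satisfies eq.~\eqref{eq:tail}, because $|\theta|^2\one_{|\theta|>r}\le\epsilon^4|u|^4/r^2$.

\paragraph{Smoothness}
In a tame problem, all derivatives of $m$ and $\log w$ of positive order are bounded. By eq.~\eqref{eq:S}, each $\partial^k_\epsilon S_\epsilon$ is then at most a constant times a power of $h$, uniformly in $\epsilon$. At fixed $z$, the bound $e^{S_\epsilon}\le Ke^{|z|^2/2-c^2|u|^2/4}$ allows differentiation under the $u$-integral, so eq.~\eqref{eq:response} can be applied repeatedly. It expresses every $\epsilon$-derivative of $U$ or $UU^T$ as a finite sum of products $\E^\epsilon[f_1]\cdots\E^\epsilon[f_\ell]$, with $|f_i|\le Kh^p$ for some $p$. By Jensen's inequality such a product is at most $K\,\E^\epsilon[h^{p\ell}]$ in absolute value. Eq.~\eqref{eq:dominate} and dominated convergence now show that $B$ and $V$ are smooth and can be differentiated under the average.

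\paragraph{Reduction to a tame problem}
Let $w$ be admissible. Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,r]$ and to $0$ on $[2r,\infty)$. For small $r$ we can define, for all $\theta\in\R^N$ and $y\in\R^d$,
\begin{equation}
\tilde m(\theta)=J\theta+\chi(|\theta|)\big(m(\theta)-J\theta\big)\ ,\qquad \log\tilde w(\theta,y)=\chi(|\theta|)\,\chi(|y|)\log w(\theta,y)\ .
\end{equation}
Since $m(\theta)-J\theta=\Ord(|\theta|^2)$, we have $|\tilde m(\theta)|\ge|J\theta|-Kr|\theta|$ with $K$ independent of $r$. Fix $r$ so small that the new problem is tame. The law of the data is unchanged.

For $|y|\le r$, let $\theta_r(y)$ be the weighted posterior mean conditional on $|\theta|\le r$. For $|y|>r$, let $\theta_r(y)=0$. This function is the same in the two problems, and $|\theta_r|\le r$. In either problem, $\bar\theta-\theta_r=\E_w[(\theta-\theta_r)\one_{|\theta|>r}]$ when $|y|\le r$. Hence, for all $y$,
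\begin{equation}
|\bar\theta-\theta_r|\le2\,\E_w\big[\,|\theta|\,\one_{|\theta|>r}\big]+r\,\one_{|y|>r}\ .
\end{equation}
The event $|y|>r$ has exponentially small probability. By eq.~\eqref{eq:tail}, the right-hand side therefore has average $\Ord(n^{-2})$, using $|\theta|\le|\theta|^2/r$, and mean square $\Ord(n^{-2})$, using Jensen's inequality. As $\theta_r$ is bounded, in both problems
\begin{equation}
\av{\bar\theta}=\av{\theta_r}+\Ord(n^{-2})\ ,\qquad\av{\bar\theta\bar\theta^T}=\av{\theta_r\theta_r^T}+\Ord(n^{-2})\ .
\end{equation}
This proves the lemma.\hfill$\square$

\section{Checking the assumptions}\label{app:tails}

This appendix verifies eq.~\eqref{eq:tail} in the settings mentioned in the text. We assume (\textit{i}), and again take $\theta_\dagger=0$ and $m_\dagger=0$.

\paragraph{Exponentially small distant regions}
Suppose that, for each $r>0$, the noiseless integral
\begin{equation}\label{eq:noiseless}
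I_r(n)=\int_{\Theta\cap\{|\theta|>r\}}|\theta|^{12}\,e^{-n|m(\theta)|^2/2}\,d^N\theta
\end{equation}
decays exponentially in $n$. The derivation of eq.~\eqref{eq:bound} used only an upper bound on $w$, and that on $|u|\le1$ the point $\epsilon u$ lies in $\Theta$ with $1/w$ and $M_\epsilon$ bounded. For large $n$ it therefore applies to the original problem with $w=1$, and the upper bound on $e^{S_\epsilon}$ shows that the posterior is normalisable. Taking $g=|\theta|^2\one_{|\theta|>r}$ gives
\begin{equation}\label{eq:far}
\E_w\big[\,|\theta|^2\one_{|\theta|>r}\big]\le K\,e^{|z|^2/4}\,\big(n^{N/2}I_r(n/2)\big)^{1/6}\ .
\end{equation}
The average of this bound is exponentially small, so (\textit{ii}) holds.

\paragraph{Large flat priors}
By compactness, $|m|$ has a positive lower bound on $\Theta\cap\{|\theta|\ge r\}$, so $I_r$ decays exponentially. Let $w$ be smooth and positive near the origin, and bounded on $\Theta\times\{|y|\le r_0\}$ for some $r_0>0$. (For any $y$ at which the weighted posterior cannot be normalised, reset $w$ to $1$.) After shrinking $r_0$, eq.~\eqref{eq:far} holds for $|y|\le r_0$ by the same argument. The other data have exponentially small probability, and $\theta$ is bounded. Hence $w$ is admissible. This covers the weights $w_s(\theta,y)$.

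For $w_s(\theta,m_*)$, take any measurable choice of the mode. The weight is bounded, so we need only check that $\theta_*$ is smooth near $y=0$ and vanishes there. Any mode satisfies $|m(\theta_*)-y|\le|y|$, so $|m(\theta_*)|\le2|y|$, and $\theta_*\to0$ as $y\to0$. For small $y$ it is then interior and solves $m_\mu(\theta)\cdot(m(\theta)-y)=0$. The Jacobian of this system in $\theta$ at the origin is $\F$, and the implicit function theorem gives the claim.

\end{document}
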